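# The Sample Cost of Side Information in Quantum Semiparametric Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Known expectation values of $r$ observables lower the quantum limit to the estimation of the mean of another observable, but the measurement that reaches the lowered limit depends on the unknown state. We determine the cost of this dependence for $N$ copies, assuming known bounds on the fourth moments and on the inverse covariance matrix of the constrained observables. The dimension is unrestricted. For $r\ge2$, in the worst case over observables and states, the optimal excess of $N$ times the mean-square error over the generalized Helstrom bound is of order $\min(1,r/N)$ for collective measurements, $\min(1,r/\sqrt N)$ for separable measurements, and $1$ for nonadaptive single-copy measurements. The lower bounds allow biased estimators, and the upper bounds use unbiased ones. In an explicit model with $r\ll N\ll r^2$, the constraints reduce the worst-case error of a collective measurement by any prescribed factor, yet give no leading-order benefit to measurements that entangle a bounded number of copies at a time. For an optical quadrature whose conjugate has a known mean, adaptive homodyne detection attains the bound asymptotically under the same moment assumptions. Its excess is optimal among separable measurements up to a factor of order $\sqrt{\ln N}$.

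## I. Introduction

An experimenter who cannot model a quantum state in full often still knows something about it, such as its mean energy or the mean of a calibrated quadrature. This knowledge can reduce the error in estimating other quantities. The semiparametric theory of Tsang, Albarelli, and Datta [1], which builds on the work of Helstrom and Holevo [2,3] and is developed further in Ref. [4], gives the reduction in closed form in any dimension.

The optimal measurement depends on covariances in the unknown state. Reference [1, Sec. VI A] therefore asks whether adaptive measurements can attain the constrained bound, even for two quadratures of one mode. For regular models of fixed finite dimension, a preliminary measurement on a few copies solves such problems, and collective measurements have no leading-order advantage for a scalar parameter [5–7]. That argument does not say how many copies are needed when the dimension is large or the constraints are numerous.

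Here we find the optimal worst-case correction to the constrained bound, up to constant factors, as a function of the numbers of copies and constraints. With $N$ copies, collective measurements can make full use of $o(N)$ constraints, while separable measurements can in general make full use of only $o(\sqrt N)$. This happens although the parameter is a single expectation value, for which the Helstrom and Holevo bounds coincide [1].

The closest classical results concern control variates, for which the cost of learning $r$ coefficients is governed by $r/N$ [8,9]. Advantages of collective measurements are known for estimating many observables and for nonlinear properties of a state [10–12], and finite-sample thresholds for two-step estimation of many observables are studied in Ref. [13]. We know of no earlier determination of the sample cost of the constrained quantum bound.

Several of our tools are borrowed. The adaptive measurement is a form of stochastic approximation [14], and its rate $r/\sqrt N$ is familiar from bandit optimization of quadratic functions [15]. The lower bound there assumes a prescribed oracle, whereas we must cover every separable measurement and every estimator. The collective measurement combines sample splitting [16] with the idea of quantum $U$-statistics [17]. The lower bounds use the additivity argument of Gill and Massar [6], the interpretation of lost Fisher information as a measurement error [18], and the van Trees inequality [19,20].

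## II. Preview of main results

Suppose that we wish to estimate $\beta=\operatorname{tr}\rho Y$ and know that $\operatorname{tr}\rho Z_k=0$ for $k=1,\dots,r$. Following Ref. [1], write $A\circ B=(AB+BA)/2$, $\langle A,B\rangle=\operatorname{tr}\rho(A\circ B)$, and $\|A\|^2=\langle A,A\rangle$. The efficient influence $\delta$ and the one-copy generalized Helstrom bound $\mathsf H$ are given by

$$
V=\langle Z,Z\rangle,\qquad t=V^{-1}\langle Z,Y\rangle,\qquad \delta=Y-\beta-t\cdot Z,\qquad \mathsf H=\|\delta\|^2. \tag{2.1}
$$

Note that $\langle\delta,Z_k\rangle=0$. The mean-square error of an unbiased measurement on $N$ copies obeys $\mathsf E\ge\mathsf H/N$.

At any one state this bound cannot be improved, because measuring $Y-t\cdot Z$ attains it. We ask how closely one procedure can approach it at all states. The answer, under the assumptions of Sec. III, is as follows.

| Measurements | Order of the worst-case $N\mathsf E-\mathsf H$ | It tends to zero |
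|---|---|---|
| Collective | $\min(1,r/N)$ | exactly when $r=o(N)$ |
| Separable, or adaptive single-copy | $\min(1,r/\sqrt N)$ | exactly when $r=o(\sqrt N)$ |
| Nonadaptive single-copy | $1$ | never |

The square root comes from a tradeoff. In our hard example, a separable measurement that gives up an amount $D$ of Fisher information about $\beta$ gains only $O(D)$ about the direction of $t$. That direction then has a squared uncertainty of order at least $r^2/D$, and each copy loses this much information through misalignment. Hence $D\gtrsim Nr^2/D$, or $D\gtrsim r\sqrt N$. A collective measurement escapes the tradeoff by using operators that approximate $t$ without measuring them.

Section III states the main theorem, and Sec. IV constructs the measurements. Section V proves the limit to separable measurements and gives a regime in which they gain nothing from the constraints. Section VI treats optical quadratures.

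## III. Formalism

### A. Regular states

The observables act on a separable Hilbert space. If they are unbounded, we assume a dense domain $\mathcal D$ on which they and their pairwise products are defined and their real linear combinations are essentially self-adjoint. States are mixtures of vectors in $\mathcal D$. For the quadratures of a mode, $\mathcal D$ can be the domain of the number operator, which admits every state with finite fourth quadrature moments.

For $\kappa\ge1$, let $\mathbf G_\kappa$ be the family of states satisfying

$$
\operatorname{tr}\rho Z=0,\qquad V\ge\kappa^{-1}I,\qquad 
\operatorname{tr}\rho\,[a_0(Y-\beta)+a\cdot Z]^4\le\kappa^2(a_0^2+|a|^2)^2 \tag{3.1}
$$

for all real $a_0$ and $a$. The experimenter knows $\kappa$. These conditions imply $V\le\kappa I$ and $t^\top Vt\le\|Y-\beta\|^2\le\kappa$, so $|t|\le\kappa$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$.

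### B. Classes of measurements

A measurement is *separable* if its outcome density on product inputs, with respect to a fixed measure, has the form

$$
p(x|\sigma_1\otimes\dots\otimes\sigma_N)=\prod_{i=1}^N L_i[\sigma_i](x), \tag{3.2}
$$

where each $L_i$ is a positive linear map from trace-class operators to measurable functions. In finite dimensions, $L_i[\sigma](x)=\operatorname{tr}\sigma M_i(x)$ with $M_i(x)\ge0$. Relations involving $L_i$ hold almost everywhere. Inequalities that are polynomial in real coefficients hold for all coefficients at once, by approximation with rationals.

Separable measurements include those implemented by local operations and classical communication. In particular they include the *adaptive* ones, which measure the copies in turn with settings based on earlier outcomes. These include the *fixed* ones, whose settings are chosen in advance, possibly at random. We label the four classes $\mathrm{all}\supset\mathrm{sep}\supset\mathrm{ada}\supset\mathrm{fix}$.

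### C. Excess error

For a class $\mathcal M$, define

$$
\Delta_{\mathcal M}(N;Y,Z)=\inf\ \sup_{\rho\in\mathbf G_\kappa}[N\mathsf E(\rho)-\mathsf H(\rho)],\qquad
\Delta_{\mathcal M}(N,r)=\sup_{Y,Z}\Delta_{\mathcal M}(N;Y,Z). \tag{3.3}
$$

The infimum is over measurements in $\mathcal M$ and all estimators, biased or not. The last supremum is over all Hilbert spaces and observables for which $\mathbf G_\kappa$ is nonempty.

**Theorem 1.** *Fix $\kappa\ge5$. For all $N\ge1$ and $r\ge2$,*

$$
\begin{aligned}
\Delta_{\rm all}(N,r)&\asymp\min(1,r/N),\\
\Delta_{\rm sep}(N,r)\asymp\Delta_{\rm ada}(N,r)&\asymp\min(1,r/\sqrt N),\\
\Delta_{\rm fix}(N,r)&\asymp1,
\end{aligned}
$$

*where $\asymp$ denotes equality up to factors depending only on $\kappa$. The upper bounds are achieved by estimators that are unbiased throughout $\mathbf G_\kappa$.*

The proof consists of Propositions 1–4 and is completed in Sec. V B.

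## IV. Efficient measurements

### A. Adaptive measurement

**Proposition 1.** *For any observables and $r\ge1$, adaptive von Neumann measurements of operators $Y-u\cdot Z$, followed by the sample mean, give an unbiased estimator with*

$$
N\mathsf E\le\mathsf H+C\min(1,r/\sqrt N)\quad\text{on }\mathbf G_\kappa.
$$

*Proof.* For every $u$, the outcome of $Y-u\cdot Z$ has mean $\beta$ and variance

$$
F(u)=\mathsf H+(u-t)^\top V(u-t).
$$

The centered outcomes are martingale differences. The sample mean is therefore unbiased, and $N\mathsf E$ is the average of $\mathbb EF(u)$ over the $N$ settings.

Start from $t_0=0$. In round $j=0,1,\dots$, put $n=j+r^2$ and $h^2=r/\sqrt n\le1$. Draw $\xi$ uniformly from the $2r$ signed coordinate vectors. Measure two copies at $u=t_j+h\xi$, obtaining $y$ and $y'$, and set

$$
g=\frac{r(y-y')^2}{4h}\,\xi,\qquad t_{j+1}=P\Big(t_j-\frac{\kappa}{2n}g\Big),
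$$

where $P$ projects onto the ball of radius $\kappa$. If $N$ is odd, the last round uses one copy and makes no update.

Central differences are exact for the quadratic $F$, so the conditional mean of $g$ is $V(t_j-t)$. Equation (3.1) and $|u|\le\kappa+1$ give $\mathbb E|g|^2\le Cr^2/h^2$. Projection does not increase the distance to $t$, so $\varepsilon_j=\mathbb E|t_j-t|^2$ obeys

$$
\varepsilon_{j+1}\le(1-1/n)\varepsilon_j+C_1rn^{-3/2}.
$$

Since $n^{-1/2}[1-1/(2n)]\le(n+1)^{-1/2}$, induction gives $\varepsilon_j\le\max(\kappa^2,2C_1)\,r/\sqrt n$. Thus

$$
\mathbb EF(u)-\mathsf H\le\kappa(\varepsilon_j+h^2)\le \frac{Cr}{\sqrt{j+r^2}}.
$$

Averaging over the rounds proves the claim. ∎

### B. Collective measurement

We now run a gradient iteration on operators and measure only at the end. Norms on several copies refer to the product state.

**Lemma 1.** *Let $A_l$ and $B_l$ be symmetric operators on two independent systems. If $\|\sum_la_lB_l\|^2\le b|a|^2$ for all real $a$, then*

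$$
\Big\|\sum_lA_l\otimes B_l\Big\|^2\le2b\sum_l\|A_l\|^2.
$$

*Proof.* Let $\Gamma^A_{kl}$ be the mean of $A_kA_l$, and define $\Gamma^B$ likewise. These matrices and their transposes are positive semidefinite, so $(\Gamma^B)^\top\le2\operatorname{Re}\Gamma^B\le2bI$. The left side equals $\operatorname{tr}\Gamma^A(\Gamma^B)^\top\le2b\operatorname{tr}\Gamma^A$. ∎

**Proposition 2.** *For any observables and $r\ge1$, there is an unbiased collective measurement with*

$$
N\mathsf E\le\mathsf H+C\min(1,r/N)\quad\text{on }\mathbf G_\kappa.
$$

*Proof.* On a pair of copies, put $A'=(A\otimes I-I\otimes A)/\sqrt2$ and

$$
S_{kl}=Z_k'\circ Z_l',\qquad G_k=Z_k'\circ Y'.
$$

Their means are $V_{kl}$ and $(Vt)_k$. For $a\in\mathbb R^{r+1}$, let $W_a=a\cdot(Y',Z')$. Equation (3.1) gives $\|W_a^2\|\le\sqrt2\kappa|a|^2$. Applying $4W_a\circ W_b=W_{a+b}^2-W_{a-b}^2$ to unit vectors and rescaling, we obtain

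$$
\|W_a\circ W_b\|^2\le2\kappa^2|a|^2|b|^2. \tag{4.1}
$$

Set $n_0=72\kappa^6r$ and $T^{(0)}=0$. At step $j$, put $n=j+n_0$ and $\eta=3\kappa/n$, append a new pair, and define

$$
T_k^{(j+1)}=T_k^{(j)}\otimes I-\eta\Big(\sum_lT_l^{(j)}\otimes S_{kl}-I\otimes G_k\Big).
$$

These operators do not depend on $\rho$. The error $X=T^{(j)}-t$ is mapped to the vector with entries

$$
[(I-\eta V)X]_k\otimes I-\eta\Big[\sum_lX_l\otimes(S_{kl}-V_{kl})+I\otimes(St-G)_k\Big].
$$

Every operator on the new pair in the second bracket has zero mean, so the two terms are orthogonal. Put $\varepsilon_j=\sum_k\|X_k\|^2$. By Lemma 1 and Eq. (4.1), the squared norm of that bracket is at most

$$
8\kappa^2\varepsilon_j+4\kappa^2(1+\kappa^2)\le8\kappa^4(\varepsilon_j+1).
$$

Also $0\le I-\eta V\le(1-3/n)I$. Summing over $k$ gives

$$
\varepsilon_{j+1}\le(1-3/n)\varepsilon_j+\frac{n_0}{n^2}(\varepsilon_j+1)\le(1-2/n)\varepsilon_j+\frac{n_0}{n^2}.
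$$

Induction from $\varepsilon_0\le\kappa^2$ yields $\varepsilon_j\le\kappa^2n_0/(j+n_0)$.

Split the copies into groups $\mathrm A$ and $\mathrm B$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Build $T^{\rm A}$ and $T^{\rm B}$ from $\lfloor N/4\rfloor$ pairs in the respective groups. Each has error $\varepsilon\le Cr/(N+r)$. Let $Z^{\rm A}$ and $Z^{\rm B}$ be the sums of $Z$ over the groups, and define

$$
O=\frac1N\Big[\sum_{i=1}^NY^{(i)}-\sum_kT_k^{\rm A}\otimes Z_k^{\rm B}-\sum_kZ_k^{\rm A}\otimes T_k^{\rm B}\Big].
$$

Then

$$
N(O-\beta)=\sum_i\delta^{(i)}-R-R',\qquad R=\sum_k(T^{\rm A}_k-t_k)\otimes Z_k^{\rm B},
$$

where $R'$ is $R$ with the groups exchanged. All terms have zero mean. Moreover $\langle\delta^{(i)},R\rangle=0$. For $i\in\mathrm A$ this follows from $\operatorname{tr}\rho Z=0$, and for $i\in\mathrm B$ it follows from $\langle\delta,Z\rangle=0$. The same holds for $R'$. Lemma 1 bounds both $\|R\|^2$ and $\|R'\|^2$ by $2\kappa N\varepsilon$, so

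$$
N\|O-\beta\|^2=\mathsf H+\|R+R'\|^2/N\le\mathsf H+8\kappa\varepsilon.
$$

For bounded observables, measure $O$. In general, each term of $O$ has degree at most two on each copy, so $O$ is symmetric on the algebraic tensor power of $\mathcal D$. By Naimark's theorem [21], a densely defined symmetric operator $O$ has a positive operator-valued measure whose first two moments, on each $\psi$ in its domain, are $\langle\psi|O\psi\rangle$ and $\langle O\psi|O\psi\rangle$. That measurement has the required mean and error. ∎

The rate cannot be improved, even when the observables commute.

**Proposition 3.** *For $\kappa\ge5$ and $r\ge1$, $\Delta_{\rm all}(N,r)\ge r/(N+11r)$.*

*Proof.* See Appendix A. ∎

## V. Limits to separable measurements

### A. Lost information

We use the prior density $b^{-1}\cos^2(\pi\theta/2b)$ on $[-b,b]$, called the cosine prior below. Its Fisher information is $\pi^2/b^2$. Other parameters may have any independent prior, and a bar denotes the average over all parameters. If $I_\theta$ is the Fisher information of the outcome, the van Trees inequality [19] states that every estimator of $\beta$ obeys

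$$
\overline{\mathsf E}\ge\frac{(\overline{\partial_\theta\beta})^2}{\overline{I_\theta}+\pi^2/b^2}. \tag{5.1}
$$

**Lemma 2.** *Consider a separable measurement and a smooth family of full-rank states with finite Helstrom information. Put $S_i=L_i[\partial_\theta\rho]/L_i[\rho]$.*

*(a) The $S_i$ are orthogonal, and $I_\theta=\sum_i\mathbb ES_i^2$.*

*(b) Suppose that $\partial_\theta\rho=\rho\circ\delta$ and $\partial_\theta\beta=\mathsf H$, with $\delta$ the efficient influence at each point. Define*

$$
v_i=\min_{a\in\mathbb R}\frac{L_i[(\delta-a)\rho(\delta-a)]}{L_i[\rho]},\qquad D=\sum_i\mathbb Ev_i. \tag{5.2}
$$

*Under the cosine prior, every estimator obeys*

$$
N\overline{\mathsf E}-\overline{\mathsf H}\ge\frac{\overline D-\pi^2/b^2}{N}. \tag{5.3}
$$

*Proof.* Since $\rho$ has full rank, outcomes with $L_i[\rho]=0$ have zero probability under every state and can be discarded. The score of the outcome is $\sum_iS_i$. For $i\ne j$, Eq. (3.2) and linearity give

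$$
\mathbb ES_iS_j=\int L_i[\partial_\theta\rho]\,L_j[\partial_\theta\rho]\prod_{k\ne i,j}L_k[\rho]=(\operatorname{tr}\partial_\theta\rho)^2=0.
$$

This proves (a). In (b), the minimum occurs at $a=S_i$, so $v_i+S_i^2=L_i[\delta\rho\delta]/L_i[\rho]$. Its mean is $\mathsf H$, and hence $I_\theta=N\mathsf H-D$. Apply Eq. (5.1) and the inequality $1/(1-z)\ge1+z$ for $z<1$. ∎

### B. Anticommuting constraints

For $r\ge2$, take traceless Hermitian matrices $\gamma_1,\dots,\gamma_r$ of size $d=2^{\lfloor r/2\rfloor}$ with $\gamma_k\circ\gamma_l=\delta_{kl}I$. Let $\sigma$ be the Pauli $z$ operator of an additional qubit. For a unit vector $e\in\mathbb R^r$, define

$$
Y=\sigma,\qquad Z_k=\sigma\gamma_k,\qquad \rho=\frac{I+\beta\sigma+\tau\,e\cdot\gamma}{2d},\qquad \tau>0,\quad|\beta|+\tau<1. \tag{5.4}
$$

For $r=2$ or $3$, this is a system of two qubits.

Since $(a\cdot\gamma)^2=|a|^2I$, the states have full rank. They satisfy $\operatorname{tr}\rho Y=\beta$, $\operatorname{tr}\rho Z=0$, $V=I$, and $t=\tau e$. The operator norm of $a_0(Y-\beta)+a\cdot Z$ is at most $2|a_0|+|a|$, so they lie in $\mathbf G_5$. With $u=e\cdot\gamma$, direct multiplication gives

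$$
\delta=\sigma-\beta-\tau\sigma u,\qquad \mathsf H=1-\beta^2-\tau^2,\qquad \rho\circ\delta=\frac{\mathsf H\sigma-2\beta\tau u}{2d}. \tag{5.5}
$$

**Proposition 4.** *For these observables and $\kappa\ge5$,*

$$
\Delta_{\rm sep}(N;Y,Z)\ge\frac{\min(1,r/\sqrt N)}{100}-\frac{64\pi^2}{N},\qquad
\Delta_{\rm fix}(N;Y,Z)\ge\frac3{400}-\frac{64\pi^2}N.
$$

*Proof.* **The prior.** Let $(\beta,\tau)$ solve

$$
\partial_\theta\beta=1-\beta^2-\tau^2,\qquad\partial_\theta\tau=-2\beta\tau,\qquad(\beta,\tau)|_{\theta=0}=(0,1/2).
$$

For $|\theta|\le1/8$, $\beta$ has the sign of $\theta$ and $|\beta|\le|\theta|$. Therefore $0.49\le\tau\le1/2$. By Eq. (5.5), Lemma 2(b) applies for each $e$. Give $\theta$ the cosine prior with $b=1/8$, and let $e$ be uniform on the sphere. It remains to bound $\zeta=\overline D/N$ from below.

**The tradeoff.** The states commute with $\sigma$, so we may read $\sigma$ on every copy first and include its value $s_i=\pm1$ in the outcome. The measurement remains separable. Its $i$th factor is proportional to $|s_i\rangle\langle s_i|\otimes M_i$, with $M_i\ge0$ and $\operatorname{tr}M_i=1$. Put

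$$
n_i=\operatorname{tr}M_i\gamma,\qquad w_i=e\cdot n_i,\qquad\ell_i=1+\beta s_i+\tau w_i.
$$

The vector $n_i$ is a function of the outcome alone, and $|n_i|\le1$. Also $L_i[\rho]\propto\ell_i$ and $3/8\le\ell_i\le13/8$.

All operators in Eq. (5.2) are functions of $\sigma$ and $u$. Hence $v_i$ is the variance of $s_i-\beta-\tau s_iu$ when $u=\pm1$ has probability $(1+uw_i)(1+\beta s_i+\tau u)/(2\ell_i)$. This gives

$$
v_i=\frac{\tau^2[(1+\beta s_i)^2-\tau^2](1-w_i^2)}{\ell_i^2}\ge\frac{1-w_i^2}{25}, \tag{5.6}
$$

where we used that the square bracket exceeds $1/2$. The gradient on the sphere satisfies

$$
|\nabla\ln\ell_i|^2=\frac{\tau^2(|n_i|^2-w_i^2)}{\ell_i^2}\le2v_i.
$$

Applying Lemma 2(a) along each tangent direction, we obtain

$$
I_e:=\mathbb E|\nabla\ln p|^2\le2D. \tag{5.7}
$$

**The cost of alignment.** Let $\hat n_i$ be a unit vector parallel to $n_i$, taken as a fixed vector if $n_i=0$. From now on expectations include the prior. Put

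$$
A=\frac1N\sum_i\mathbb E(e\cdot\hat n_i)^2.
$$

Equation (5.6) gives $1-A\le25\zeta$.

For each outcome, $f_i(e)=(e\cdot\hat n_i)^2-1/r$ is a spherical harmonic of degree two. It satisfies $-\nabla^2f_i=2rf_i$ and $|\nabla f_i|^2\le4[1-(e\cdot\hat n_i)^2]$. Integration by parts gives

$$
2r\,\mathbb Ef_i=\mathbb E(\nabla f_i\cdot\nabla\ln p).
$$

Average over $i$, and use the Cauchy–Schwarz inequality and Eq. (5.7):

$$
rA-1\le\sqrt{(1-A)\overline{I_e}}\le\sqrt{50N}\,\zeta.
$$

If $\zeta\le1/100$, then $A\ge3/4$ and $rA-1\ge r/4$, so $\zeta\ge r/(29\sqrt N)$. In either case $\zeta\ge\min(1,r/\sqrt N)/100$. Equation (5.3) proves the first claim.

**Fixed measurements.** Here the law of $(s_i,n_i)$ has density $\ell_i\ge3/8$ with respect to its law under the maximally mixed state. The latter does not depend on $e$. Thus $\mathbb E(1-w_i^2)\ge(3/8)(1-1/r)\ge3/16$, and Eq. (5.6) gives $\zeta\ge3/400$. ∎

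*Proof of Theorem 1.* The upper bounds follow from Propositions 1 and 2 and, for fixed measurements, from measuring $Y$. Proposition 3 gives the lower bound on $\Delta_{\rm all}$. It also shows that $\Delta_{\mathcal M}(N,r)\ge1/(12N)$ for every class. The term $64\pi^2/N$ in Proposition 4 is therefore at most $768\pi^2\Delta_{\mathcal M}(N,r)$ and can be moved to the left side. Finally, $\Delta_{\rm ada}\ge\Delta_{\rm sep}$. ∎

### C. Side information that cannot be used

Between the two thresholds, the gap affects the leading term of the error. It also survives a bounded amount of entanglement. Call a measurement *$m$-separable* if Eq. (3.2) holds for a fixed partition of the copies into blocks of size at most $m$.

**Theorem 2.** *Fix $m\ge1$, $0<\tau<1$, and $0<b<1-\tau$. Consider the states in Eq. (5.4) with $|\beta|\le b$ and arbitrary $e$. Let $N,r\to\infty$ with $N/r^2\to0$. Every sequence of $m$-separable measurements and estimators satisfies*

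$$
\liminf\ \sup_{\beta,e}N\mathsf E\ge1.
$$

*If also $r/N\to0$, the collective measurement of Proposition 2 satisfies*

$$
\limsup\ \sup_{\beta,e}N\mathsf E\le1-\tau^2.
$$

*Proof.* See Appendix B. ∎

Ignoring the constraints and measuring $Y$ already gives $N\mathsf E\le1$. In this regime, then, $m$-separable measurements gain nothing at leading order. The collective gain $1/(1-\tau^2)$ can be made as large as desired.

## VI. Example in optics

Let $Y=q$ and $Z=p$ be quadratures of one mode, with $[q,p]=i$ and $\operatorname{tr}\rho p=0$. The family $\mathbf G_\kappa$ is infinite-dimensional and includes non-Gaussian states.

Each operator $q-up$ is a rescaled quadrature, so the measurement in Proposition 1 is homodyne detection with feedback on the local-oscillator phase. This answers the attainability question of Ref. [1, Sec. VI A] affirmatively under the conditions in Eq. (3.1). No separable detector, Gaussian or otherwise, converges much faster.

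**Theorem 3.** *For $\kappa\ge5$ and all $N\ge1$,*

$$
\frac{c}{\sqrt{N\ln(3N)}}\le\Delta_{\rm sep}(N;q,p)\le\frac C{\sqrt N},\qquad\Delta_{\rm all}(N;q,p)\le\frac CN.
$$

*The separable upper bound is achieved by unbiased adaptive homodyne detection. The lower bound holds even if the state is known to be Gaussian.*

*Proof.* The upper bounds are Propositions 1 and 2 with $r=1$. The lower bound is proved in Appendix C. ∎

## VII. Conclusion

Under the moment conditions in Eq. (3.1), we have found the order of the largest correction that can be added to the constrained Helstrom bound in the worst case. The number of copies needed to use $r$ constraints scales as $r$ for collective measurements and as $r^2$ for separable ones. Incompatibility can therefore matter for a single expectation value, because measuring the best observable conflicts with learning which observable is best.

Our constants are not optimized, and the lower bounds concern worst-case observables. Particular constraints can be cheaper to use. It remains open how the threshold changes when the block size grows with $r$, whether the logarithm in Theorem 3 can be removed, and how to implement the collective measurement efficiently.

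## Appendix A: Proof of Proposition 3

Let $Y$ be the position of a particle and $Z_k$ the Pauli $z$ operator of the $k$th of $r$ qubits. Let $\psi_X$ be a real Gaussian wavefunction with position mean $X$ and variance $1$. Consider

$$
\rho=2^{-r}\sum_{z\in\{\pm1\}^r}|\psi_{\beta+t\cdot z}\rangle\langle\psi_{\beta+t\cdot z}|\otimes|z\rangle\langle z|,\qquad|t_k|\le r^{-1/2}.
$$

Here $V=I$ and $\mathsf H=1$. Since $|t|\le1$, the fourth moment in Eq. (3.1) is at most

$$
3(a_0^2+|a_0t+a|^2)^2\le25(a_0^2+|a|^2)^2. \tag{A1}
$$

Thus $\rho\in\mathbf G_5$.

Give $\beta$ and the $t_k$ independent cosine priors of half-widths $b$ and $r^{-1/2}$. The strings $z_1,\dots,z_N$ can be read without disturbing the state, and their law does not depend on the parameters. Given the strings, the Helstrom information matrix for $(\beta,t)$ is

$$
K=\begin{pmatrix}N&s^\top\\ s&A\end{pmatrix},\qquad s=\sum_iz_i,\qquad A=\sum_iz_iz_i^\top.
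$$

The quantum van Trees inequality [20] bounds the Bayes error matrix of any measurement below by the inverse of the sum of $K$ and the prior information matrix. A Schur complement and Jensen's inequality give

$$
\overline{\mathsf E}\ge\frac1{N+\pi^2/b^2-B},\qquad B=\mathbb E\,s^\top(A+\pi^2rI)^{-1}s.
$$

Independent sign changes of the $z_i$ preserve both their law and $A$. Hence $B=\mathbb E\operatorname{tr}A(A+\pi^2rI)^{-1}$. Now $\operatorname{tr}A=Nr$ and $\mathbb E\operatorname{tr}A^2=Nr(N+r-1)$, so the Cauchy–Schwarz inequality gives

$$
B\ge\frac{(Nr)^2}{\mathbb E\operatorname{tr}A(A+\pi^2rI)}\ge\frac{Nr}{N+11r}.
$$

Finally $N\overline{\mathsf E}-1\ge(B-\pi^2/b^2)/N$. Let $b\to\infty$. ∎

## Appendix B: Proof of Theorem 2

The collective claim follows from Proposition 2 and Eq. (5.5).

For the lower bound, give $\beta$ the cosine prior on $[-b,b]$ and let $e$ be uniform. In this appendix, expectations include the prior and constants depend on $m$, $\tau$, and $b$. As before, read all the $s_i$ first.

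Consider a block of $k\le m$ copies. Its measurement factor is proportional to $|s\rangle\langle s|\otimes M$, with $M\ge0$ and $\operatorname{tr}M=1$. Its likelihood factor is proportional to

$$
\ell=\operatorname{tr}M\bigotimes_{i=1}^k(1+\beta s_i+\tau e\cdot\gamma)=\sum_{J\subseteq\{1,\dots,k\}}\tau^{|J|}f_J(e)\prod_{i\notin J}(1+\beta s_i),
$$

where $f_J(e)=\operatorname{tr}M\prod_{i\in J}(e\cdot\gamma)^{(i)}$. We have

$$
\ell\ge(1-\tau-b)^m,\qquad|f_J|\le1,\qquad|\nabla f_J|\le m.
$$

Lemma 2(a), applied to blocks, gives $I_e\le CN$.

The score $\partial_\beta\ln\ell$ differs from $\sum_is_i/(1+\beta s_i)$ by at most $C\sum_{J\ne\emptyset}|f_J|$. Both are bounded, and the latter has mean square $k/(1-\beta^2)$ at fixed $\beta$. Therefore

$$
\mathbb E(\partial_\beta\ln\ell)^2\le\frac k{1-b^2}+C\sum_{J\ne\emptyset}\mathbb E|f_J|. \tag{B1}
$$

Fix $J\neq\emptyset$. We bound first the spherical mean $\mu_J=\int f_J\,de$ and then the deviation from it.

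Write $\mu_J=\operatorname{tr}M\Gamma_J$, where $\Gamma_J=\int\prod_{i\in J}(e\cdot\gamma)^{(i)}de$. Then $\mu_J^2\le\operatorname{tr}M\Gamma_J^2$. At fixed parameters, inserting the states of the other blocks leaves a measurement $\nu(dx)\,|s\rangle\langle s|\otimes M$ on this block, which integrates to the identity. Since $\rho\le I/d$, its outcome law is at most $d^{-k}\nu$. Hence

$$
\mathbb E\mu_J^2\le2^kd^{-k}\operatorname{tr}\Gamma_J^2=2^k\iint(e\cdot e')^{|J|}\,de\,de'\le\frac{2^m}r. \tag{B2}
$$

Next let $g=|f_J-\mu_J|$, which is $m$-Lipschitz for each outcome. We use two standard facts about the unit sphere in $\mathbb R^r$ [22]. Its spectral gap is $r-1$, so $\int g\,de\le m/\sqrt{r-1}$. Its heat semigroup satisfies $|\nabla P_hg|\le m\exp[-(r-2)h]$. Integration by parts gives

$$
\mathbb E\Big(g-\int g\,de\Big)=\int_0^\infty\mathbb E(\nabla P_hg\cdot\nabla\ln p)\,dh\le\frac{m\sqrt{\overline{I_e}}}{r-2}.
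$$

Together with Eq. (B2), this yields $\mathbb E|f_J|\le C(r^{-1/2}+\sqrt N/r)$, which tends to zero uniformly over blocks and measurements.

Summing Eq. (B1) over blocks gives $\overline{I_\beta}\le N[(1-b^2)^{-1}+o(1)]$. By Eq. (5.1), $\liminf\sup N\mathsf E\ge1-b^2$. The argument also applies to every narrower prior, which proves the claim. ∎

## Appendix C: Proof of the lower bound in Theorem 3

Constants in this appendix are absolute. Let $\omega=\sum_n2\cdot3^{-n-1}|n\rangle\langle n|$ be the thermal state with unit quadrature variances, and put

$$
\rho_{\beta,t}=U\omega U^\dagger,\qquad U=\exp(-i\beta p-itp^2/2),\qquad|t|\le1/2.
$$

These Gaussian states belong to $\mathbf G_5$ by Eq. (A1). They have $\delta=q-\beta-tp=UqU^\dagger$ and $\mathsf H=1$. The Gaussian Wigner function gives $-i[p,\omega]=\omega\circ q$, and $\omega$ commutes with $q^2+p^2$. Thus

$$
\partial_\beta\rho=\rho\circ\delta,\qquad\partial_t\rho=\tfrac i2[\delta^2,\rho]. \tag{C1}
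$$

Lemma 2(b) applies with $\theta=\beta$. Write $D(\beta,t)$ for the loss in Eq. (5.2), and put $\Lambda=\ln(3N)$.

### 1. Information about $t$ requires a loss

Let $a=(\delta+ip)/\sqrt2$ and $\hat n=a^\dagger a$. The thermal weights give

$$
a\rho a^\dagger=\tfrac13(\hat n+1)\rho,\qquad a^\dagger\rho a=3\hat n\rho,\qquad\delta\rho=\rho\tilde\delta,\quad\tilde\delta=\frac{a/3+3a^\dagger}{\sqrt2}.
$$

Consequently both $\delta\rho\delta$ and $\tilde\delta^\dagger\rho\tilde\delta$ are at most $C(\hat n+1)\rho$. Put $Q_i=L_i[(\hat n+1)\rho]/L_i[\rho]$, and let $S_i$ be the score for $\beta$. Then $v_i+S_i^2\le CQ_i$.

By Eq. (C1), the score for $t$ is

$$
S_i'=-\frac{\operatorname{Im}L_i[(\delta^2-S_i^2)\rho]}{L_i[\rho]}=-\frac{\operatorname{Im}L_i[(\delta-S_i)\rho(\tilde\delta+S_i)]}{L_i[\rho]}.
$$

Positivity of $L_i$ implies $|L_i[A\rho B]|^2\le L_i[A\rho A^\dagger]\,L_i[B^\dagger\rho B]$. Therefore

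$$
(S_i')^2\le Cv_iQ_i\le C\Lambda v_i+C'Q_i(Q_i-\Lambda)_+.
$$

Regard copy $i$ as prepared in the eigenstate $\hat n=n$ with probability $2\cdot3^{-n-1}$. Then $Q_i$ is the conditional mean of $n+1$ given the outcome. Jensen's inequality gives

$$
\mathbb E\,Q_i(Q_i-\Lambda)_+\le\mathbb E\,(n+1)(n+1-\Lambda)_+\le C\exp(-\Lambda).
$$

By Lemma 2(a),

$$
I_t\le C[\Lambda D(\beta,t)+1]. \tag{C2}
$$

### 2. Ignorance of $t$ also causes a loss

Fix $\beta$, and let $\phi_k=\exp(-i\beta p)|k\rangle$ for $k=0,1$. The vector $U^\dagger\phi_0$ is a squeezed vacuum. Its weight on $|n\rangle$ is at most $(|t|/\sqrt{4+t^2})^n\le4^{-n}$. The vector $U^\dagger\phi_1=-i\sqrt2\,pU^\dagger\phi_0$ therefore has weights at most $C(n+1)4^{-n}$. Both $\rho^{-1/2}\phi_k$ have uniformly bounded lengths, so

$$
\rho_{\beta,t}\ge c_0|\phi_k\rangle\langle\phi_k|,\qquad k=0,1. \tag{C3}
$$

Let subscripts $\pm$ refer to $t=\pm\epsilon$, where $0<\epsilon\le1/2$. For real $a_\pm$, put

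$$
\chi_\pm=(\delta_\pm-a_\pm)\phi_0=\frac{1\mp i\epsilon}{\sqrt2}\phi_1-a_\pm\phi_0.
$$

Given a vector $\psi$, choose its phase so that $\langle\psi|\phi_0\rangle$ is real, and write $\langle\psi|\phi_1\rangle=\alpha+i\alpha'$. Then

$$
\sum_\pm(\operatorname{Im}\langle\psi|\chi_\pm\rangle)^2=\alpha'^2+\epsilon^2\alpha^2\ge\epsilon^2|\langle\psi|\phi_1\rangle|^2.
$$

With Eq. (C3), this proves

$$
\sum_\pm(\delta_\pm-a_\pm)\rho_\pm(\delta_\pm-a_\pm)\ge c_0\epsilon^2|\phi_1\rangle\langle\phi_1|. \tag{C4}
$$

Let $f_t=L_i[|\phi_1\rangle\langle\phi_1|]\prod_{j\ne i}L_j[\rho_{\beta,t}]$, which is a probability density. Apply $L_i$ to Eq. (C4) and minimize over $a_\pm$. Multiply by the smaller of the two likelihood products for the other copies, and integrate. The result is

$$
\mathbb E_+v_{i,+}+\mathbb E_-v_{i,-}\ge c_0\epsilon^2\int\min(f_\epsilon,f_{-\epsilon})=c_0\epsilon^2\Big(1-\frac12\int|f_\epsilon-f_{-\epsilon}|\Big).
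$$

Equation (C3) and Lemma 2(a) give

$$
\int|\partial_tf_t|\le c_0^{-1}\,\mathbb E\Big|\sum_{j\ne i}S_j'\Big|\le c_0^{-1}\sqrt{I_t}.
$$

Summing over $i$, we obtain

$$
D(\beta,\epsilon)+D(\beta,-\epsilon)\ge c_0N\epsilon^2\Big(1-\frac1{2c_0}\int_{-\epsilon}^\epsilon\sqrt{I_t}\,dt\Big). \tag{C5}
$$

### 3. Combining the two losses

Give $\beta$ the cosine prior of half-width $b$. Give $t$ the equal mixture of a point mass at $\epsilon$, a point mass at $-\epsilon$, and the uniform law on $[-\epsilon,\epsilon]$. Equations (C2) and (C5) and Jensen's inequality imply

$$
3\overline D\ge c_0N\epsilon^2\Big(1-C\epsilon\sqrt{\Lambda\overline D+1}\Big).
$$

Choose $\epsilon=c_1(N\Lambda)^{-1/4}$, with $c_1\le1/2$ and $\sqrt2\,Cc_1\le1/2$. If $\overline D\le\sqrt{N/\Lambda}$, the last bracket is at least $1/2$, so $\overline D\ge c_0c_1^2\sqrt{N/\Lambda}/6$. Thus $\overline D\ge c\sqrt{N/\Lambda}$ in either case, uniformly in $b$. Apply Eq. (5.3) and let $b\to\infty$. ∎
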